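# Diagrammatic Equivalence of Terms with Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string diagram can be written as a term, built from generators by sequential and parallel composition. When repeated subterms are stored only once, a short term can describe exponentially many gates and wires. We classify the complexity of diagrammatic equivalence for such terms, in the free PRO on any fixed finite non-empty set of generators. If some generator has different numbers of inputs and outputs, the problem is PSPACE-complete. Otherwise it is polynomial-time equivalent to one of two problems. The first is equality of succinctly described words up to blanks, which is $\mathsf{C_=P}$-hard and lies in $\mathsf{coNP}^{\mathsf{PP}}$. The second is identity testing for skew circuits with binary exponents, which lies in $\mathsf{coRP}$. The PSPACE lower bound needs only one generator, and uses neither swaps nor inverses.

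## 1 Introduction

String diagrams are a common notation for quantum circuits and other processes with several inputs and outputs. To handle them in a proof assistant, one writes them as terms over a sequential composition $;$ and a parallel composition $\otimes$. Many terms describe the same diagram, and the tool must recognize when two of them do. Cailler, Delorme, Perdrix and Tourret [5] recently solved this problem by term rewriting, for state-and-effect-free PROs and for the PRO of permutations, as a step towards certifying equivalences of quantum circuits.

Terms have a feature that this approach leaves aside: a subterm can be named and reused. Large circuits are usually specified in this way, and proof tools commonly store terms with sharing. Reuse in sequence doubles the length of a diagram, and reuse in parallel doubles its width. The normal forms of [5] have one layer per gate, so they can be exponentially larger than the stored term. This raises the following question.

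> *How hard is diagrammatic equivalence when the two terms are given with sharing?*

One might expect an efficient algorithm, since a free PRO has no cancellation, and equality is tractable for compressed words, trees and pictures. The answer turns out to depend on the *defect* of a generator, the difference between its numbers of inputs and outputs. In [5], the defect is the correction applied to the position of a layer when it moves past another one. We show that these corrections alone can carry out any polynomial-space computation.

**Contributions.** For every finite non-empty set $\Sigma$ of generators, with states and effects allowed, we determine the complexity of the problem in the free PRO on $\Sigma$, up to polynomial-time many-one equivalence.

| Generators | Equivalence of shared terms |
|---|---|
| Some defect is non-zero | PSPACE-complete (Theorem 10) |
| All defects are zero, and there are two generators $1\to1$ or a generator $d\to d$ with $d\ge2$ | Equivalent to equality of succinct words up to blanks; $\mathsf{C_=P}$-hard and in $\mathsf{coNP}^{\mathsf{PP}}$ (Theorem 15) |
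| At most one generator $1\to1$, and all others $0\to0$ | Equivalent to identity testing for powerful skew circuits; in $\mathsf{coRP}$ (Theorem 16) |

The three levels are distinct unless $\mathsf{PSPACE}=\mathsf{coNP}^{\mathsf{PP}}$ or $\mathsf{NP}=\mathsf{RP}$. The main result is the lower bound in the first line. It already applies to shared terms that denote binary trees (Corollary 11).

**Related Work.** For terms without sharing, Delpeuch and Vicary [8] decide equivalence in free monoidal categories in polynomial time, and Pous [15] provides a decision procedure in Rocq. We know of no earlier classification that takes sharing into account.

Equality is decidable in polynomial time for words given by straight-line programs [14] and for trees given by linear straight-line tree grammars [4]. For compressed rectangular pictures it is in $\mathsf{coRP}$ [3].

The closest results concern groups. Bartholdi, Figelius, Lohrey and Weiß [1] prove that the compressed word problem is PSPACE-complete for Thompson's groups and for $G\wr\mathbb Z$ with $G$ finite and non-solvable. Their theorem quickly settles the PRO of permutations (Proposition 17). Their lower bounds rest on commutators, which a free PRO does not have. Lohrey [13] proves $\mathsf{coNP}$-hardness for $G\wr\mathbb Z$ with $G$ non-abelian. König and Lohrey [11] relate $\mathbb Z\wr\mathbb Z$ to powerful skew circuits, and the third line of our table is a direct adaptation of their result. We also borrow Bennett's idea of erasing intermediate results by a second computation [2], and the use of subset sums to encode computations in compressed words [12, 1].

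**Outline of the Paper.** Section 2 defines shared terms and recalls two descriptions of diagrammatic equivalence. Section 3 treats generators of non-zero defect. Section 4 treats the remaining sets of generators and the PRO of permutations. Section 5 discusses the consequences for certification.

## 2 Background

### 2.1 Terms and Sharing

We follow the notation of [5]. Let $\Sigma$ be a finite set of generators $g:\mathrm{dom}(g)\to\mathrm{cod}(g)$. Terms are built from the generators and the identities $\mathrm{id}_n:n\to n$ by two operations:

- $u:n\to k$ and $v:k\to m$ give $u\mathbin{;}v:n\to m$;
- $u:n\to m$ and $v:n'\to m'$ give $u\otimes v:n+n'\to m+m'$.

The *defect* of $g$ is $\mathrm{def}(g)=\mathrm{dom}(g)-\mathrm{cod}(g)$. Diagrams run from left to right, and wires are numbered from the top.

**Definition 1 (shared term).** A *shared term* is a list of well-typed definitions $X_1,\dots,X_r$. Each $X_i$ is a generator, an identity $\mathrm{id}_n$ with $n$ in binary, or one of $X_j\mathbin{;}X_k$ and $X_j\otimes X_k$ with $j,k<i$. The list stands for the term obtained by unfolding $X_r$.

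Binary numerals are only a convenience, since $\mathrm{id}_n$ can be built from $\mathrm{id}_1$ by doubling. The types of all the $X_i$ are computable in polynomial time.

**Example 2.** Let $g:1\to2$ and $X_0=Y_0=Z_0=g$, and put
$$X_{i+1}=g\mathbin{;}(X_i\otimes X_i),\qquad Z_{i+1}=Z_i\otimes Z_i,\qquad Y_{i+1}=Y_i\mathbin{;}Z_{i+1}.$$
Both $X_n$ and $Y_n$ describe the complete binary tree with $2^{n+1}$ leaves. The first builds it by subtrees, and the second by levels.

### 2.2 Diagrammatic Equivalence

We write $\equiv$ for the congruence generated by the *coherence equations*. These state that $;$ is associative with the identities as units, that $\otimes$ is associative with unit $\mathrm{id}_0$, that $\mathrm{id}_n\otimes\mathrm{id}_m=\mathrm{id}_{n+m}$, and the interchange law
$$(u_1\mathbin{;}u_2)\otimes(v_1\mathbin{;}v_2)=(u_1\otimes v_1)\mathbin{;}(u_2\otimes v_2).$$
The quotient is the free PRO on $\Sigma$. The problem $\mathrm{Eq}(\Sigma)$ asks whether two shared terms $t_1,t_2$ of the same type satisfy $t_1\equiv t_2$.

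Every term is equivalent to a sequence of *layers* $\mathrm{id}_k\otimes g\otimes\mathrm{id}_\ell$. We record such a layer by the letter $(g,k)$, and define the *layer word* of a term by
$$\omega(\mathrm{id}_n)=\varepsilon,\quad \omega(g)=(g,0),\quad \omega(u\mathbin{;}v)=\omega(u)\,\omega(v),\quad \omega(u\otimes v)=\omega(u)\,\bigl(\omega(v)+\mathrm{cod}(u)\bigr).$$
Here $+\,c$ adds $c$ to the second component of every letter. Given a shared term $t$ and $i$ in binary, the length of $\omega(t)$ and its $i$-th letter are computable in polynomial time, by descending through the definitions.

The next statement is due to Joyal and Street [10] and to Delpeuch and Vicary [8, Theorems 16 and 59].

**Theorem 3.** *For terms $t_1,t_2$ of the same type, the following are equivalent.*

1. *$t_1\equiv t_2$.*
2. *$\omega(t_1)$ and $\omega(t_2)$ are related by exchanges of adjacent letters*
$$(g_1,k_1)(g_2,k_2)\longleftrightarrow(g_2,k_2)\,(g_1,k_1-\mathrm{def}(g_2))\qquad\text{where }k_1\ge k_2+\mathrm{dom}(g_2).$$
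3. *The diagrams of $t_1$ and $t_2$, drawn in a rectangle, are related by an isotopy that fixes the boundary and respects labels and ports. The wires need not stay monotone during the isotopy.*

We also use an elementary invariant. Let $\mathrm{thru}(t)$ be the partial injection that sends input $i$ to output $j$ when they are joined by a wire meeting no gate. Formally, $\mathrm{thru}$ maps generators to empty maps, identities to identities, $;$ to composition and $\otimes$ to disjoint union. Partial injections satisfy the coherence equations, so $t_1\equiv t_2$ implies $\mathrm{thru}(t_1)=\mathrm{thru}(t_2)$.

### 2.3 Notations

Any two terms can be composed after padding at the bottom. With $k=\max(\mathrm{cod}(u),\mathrm{dom}(v))$, let
$$u\triangleright v=(u\otimes\mathrm{id}_{k-\mathrm{cod}(u)})\mathbin{;}(v\otimes\mathrm{id}_{k-\mathrm{dom}(v)}).$$
By doubling, a composite of $c$ copies of a term under $\otimes$ or $\triangleright$ needs $O(\log c)$ further definitions. We write $[\,\cdot\,]$ for the truth value, $0$ or $1$, of a condition.

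Reductions are polynomial-time many-one reductions. The class $\mathsf{C_=P}$ consists of the problems that reduce to deciding whether two Boolean circuits have equally many satisfying assignments [9]. It contains $\mathsf{coNP}$. The class $\mathsf{coNP}^{\mathsf{PP}}=\mathsf{coNP}^{\#\mathsf P}$ is contained in the counting hierarchy, and hence in $\mathsf{PSPACE}$.

## 3 Sharing in a PRO with a Non-zero Defect

We first show that $\mathrm{Eq}(\Sigma)$ is always in PSPACE. We then prove hardness in two steps. The first step evaluates a quantified Boolean formula by moving a single integer. The second realizes this integer as the position of a bundle of wires.

### 3.1 Membership in PSPACE

**Proposition 4.** *$\mathrm{Eq}(\Sigma)\in\mathsf{PSPACE}$ for every finite $\Sigma$.*

*Proof.* A polynomial-space transducer can write out the two sequences of layers, with all widths in unary. It therefore suffices to decide equivalence of such explicit sequences in polylogarithmic space (see [1, Lemma 6]). We reduce this problem to planar graph isomorphism, which is in logarithmic space [7].

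Draw the layers of $t$ in a rectangle. This gives a plane graph $\Gamma(t)$. Its vertices are the gates, the inputs, the outputs and the four corners, and its edges are the wires and the pieces of the boundary. Label each gate by its generator and each boundary vertex by its position. The ports and the boundary give a canonical clockwise numbering of the half-edges and of the angles at each vertex, where an isolated vertex has one angle.

Form the labelled multigraph $\widehat\Gamma(t)$ by adding one vertex for each face of $\Gamma(t)$. For each angle, add an edge from its vertex to its face, labelled by the number of the angle.

This multigraph is planar. Indeed, a single component of $\Gamma(t)$, together with its adjacent face vertices, is planar. The incidence graph of components and faces is a tree, so $\widehat\Gamma(t)$ is obtained by gluing these planar pieces at cut vertices.

An isotopy between two diagrams induces an isomorphism $\widehat\Gamma(t_1)\cong\widehat\Gamma(t_2)$. Conversely, such an isomorphism preserves the clockwise order at each vertex. It thus extends to an orientation-preserving homeomorphism between regular neighbourhoods of $\Gamma(t_1)$ and $\Gamma(t_2)$ that fixes the boundary of the rectangle. The remaining regions are discs with holes, and the isomorphism matches these regions and their boundary circles. So the homeomorphism extends to the rectangle, and it is isotopic to the identity by Alexander's trick. By Theorem 3, we conclude that $t_1\equiv t_2$ if and only if $\widehat\Gamma(t_1)\cong\widehat\Gamma(t_2)$.

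Finally, a wire is a connected class of wire segments between consecutive layers, and an inner face is a connected class of gaps between such segments. Hence $\widehat\Gamma(t)$ is computable in polylogarithmic space by graph connectivity. Labels and parallel edges are removed by subdividing edges and attaching pendant vertices, which preserves planarity. ∎

### 3.2 Evaluating Formulas by Stretches

A *stretch* is a map $x\mapsto x+H(x)$ on $\mathbb N$, where $H:\mathbb N\to\mathbb N$ is non-decreasing. It describes how positions move when wires are inserted. A stretch never brings two positions closer, so its effect cannot be undone by further stretches. Our computation will therefore accumulate garbage. We arrange for this garbage to be independent of the truth values being computed, so that the reduction can predict it.

**Predicates.** Consider a formula $Q_n\mathsf x_n\cdots Q_1\mathsf x_1\,\varphi$, where $\varphi$ is a conjunction of $\kappa\ge1$ clauses of three literals. Deciding the truth of such formulas is PSPACE-complete [16]. An integer $a$ assigns to $\mathsf x_i$ its binary digit of weight $2^{i-1}$. Each literal is then a function $\mathbb N\to\{0,1\}$ of period $2^n$, which we call a *predicate of level $1$*. A *predicate of level $j+1$* has the form
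$$\Psi(a)=\Bigl[\ \sum_{i=1}^{\nu}\Psi_i(a+a_i)\ge\theta\ \Bigr],\tag{1}$$
where the $\Psi_i$ have level $j$, $0\le a_i<2^n$ and $1\le\theta\le\nu$. It also has period $2^n$. Its negation $\overline\Psi$ has the same form, with the predicates $\overline{\Psi_i}$ and the threshold $\nu+1-\theta$.

The clauses are predicates of level $2$, and $\Phi_0=\varphi$ has level $3$. For $1\le i\le n$, put
$$\Phi_i(a)=\bigl[\Phi_{i-1}(a)+\Phi_{i-1}(a+2^{i-1})\ge\theta_i\bigr],$$
with $\theta_i=1$ if $Q_i=\exists$ and $\theta_i=2$ if $Q_i=\forall$. When $2^i$ divides $a$, this is the value of $Q_i\mathsf x_i\cdots Q_1\mathsf x_1\,\varphi$ under $a$. So the formula is true exactly when $\Phi_n(0)=1$.

We use only these $O(n+\kappa)$ predicates and their negations. Put
$$m=n+3,\qquad q=\kappa+5,\qquad p=q\,2^n.$$
Then $\Phi_n$ has level $m$, and every sum in (1) has $\nu\le q-2$ terms.

**Programs.** A *configuration* is a vector $z=(z_0,\dots,z_m)\in\mathbb N^{m+1}$. We write $z_k=q\gamma_k+r_k$ with $0\le r_k<q$. The quotient $\gamma_0$ holds the current assignment, the remainders $r_k$ are the working registers, and the other quotients hold the garbage.

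For a literal $\lambda$ and a threshold $\theta$, define
$$h_\lambda(y)=q\lfloor y/q\rfloor+\lambda(\lfloor y/q\rfloor),\qquad h_\theta(y)=q\lfloor y/q\rfloor+[\,y\bmod q\ge\theta\,].$$
Each of these functions $h$ is non-decreasing, and satisfies $0\le h(y)\le y+1$ and $h(y+p)=h(y)+p$. There are two kinds of instructions.

- $\mathrm{add}_j(c)$, where $0\le c\le p$, adds $c$ to $z_j$.
- $\mathrm{pass}_j(h)$, where $j<m$, simultaneously adds $z_k$ to $z_{k+1}$ for each $k<j$, and $h(z_j)$ to $z_{j+1}$.

**Definition 5 (program of a predicate).** A program is a word of instructions, executed from left to right. For a literal, let $P_\lambda=\mathrm{pass}_0(h_\lambda)$. For $\Psi$ of level $j+1$ as in (1), let
$$S=\prod_{i=1}^{\nu}\mathrm{add}_0(qa_i)\;P_{\Psi_i}\;\mathrm{add}_0(p-qa_i),\qquad P_\Psi=S\;\;\mathrm{pass}_j(h_\theta)\;\;\overline S\;\;\mathrm{add}_j(q-\nu),$$
where $\overline S$ is $S$ with each $P_{\Psi_i}$ replaced by $P_{\overline{\Psi_i}}$.

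The role of $\overline S$ is to bring register $j$ to a known value. This replaces the subtraction that stretches cannot perform.

To each instruction we attach an affine map on the vector $\gamma$ of quotients. The map of $\mathrm{add}_j(c)$ adds $\lceil c/q\rceil$ to $\gamma_j$. The map of $\mathrm{pass}_j(h)$ simultaneously adds $\gamma_k$ to $\gamma_{k+1}$ for each $k\le j$. Let $A_\Psi$ be the composite of these maps along $P_\Psi$.

**Lemma 6.** *Let $\Psi$ have level $j$. Run $P_\Psi$ from a configuration with $r_0=\dots=r_{j-1}=0$ and $r_j\le q-2$. The run adds $\Psi(\gamma_0)$ to $r_j$, leaves the other remainders unchanged, and replaces $\gamma$ by $A_\Psi(\gamma)$. It preserves $\gamma_0$ modulo $2^n$.*

*Proof.* We use induction on the level. The program $P_\lambda$ adds $q\gamma_0+\lambda(\gamma_0)$ to $z_1$. Since $r_1\le q-2$, this adds $\gamma_0$ to $\gamma_1$ and $\lambda(\gamma_0)$ to $r_1$.

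Now let $\Psi$ have level $j+1$, so that initially $r_0=\dots=r_j=0$ and $r_{j+1}\le q-2$. Let $a$ be the initial value of $\gamma_0$. We follow the four parts of $P_\Psi$.

1. In $S$, the $i$-th call starts with $\gamma_0\equiv a+a_i\pmod{2^n}$ and $r_j\le\nu\le q-2$, so the induction hypothesis applies. After $S$, we have $r_j=\sum_i\Psi_i(a+a_i)$ and $\gamma_0\equiv a$.
2. At this point $z_k=q\gamma_k$ for $k<j$, and $h_\theta(z_j)=q\gamma_j+\Psi(a)$. So $\mathrm{pass}_j(h_\theta)$ adds $\gamma_k$ to $\gamma_{k+1}$ for each $k\le j$. It adds $\Psi(a)$ to $r_{j+1}$ without overflow, and changes no other remainder.
3. The program $\overline S$ successively adds the values $1-\Psi_i(a+a_i)$ to $r_j$. The register never exceeds $\nu$ between calls, so the induction hypothesis applies to each call. Afterwards, $r_j=\nu$ and $\gamma_0\equiv a$.
4. The last instruction resets $r_j$ to $0$ and adds $1$ to $\gamma_j$.

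In each part, the quotients change by the attached affine maps. ∎

**From configurations to positions.** Let $T\ge1$ be the length of $P_{\Phi_n}$. Each level multiplies the maximal program length by at most $8q$, so $T\le(8q)^m$. Put
$$K=pT+1,\qquad B=pK^{m+1},\qquad N=B^{m+1}.$$
These numbers are computable in polynomial time. We encode a configuration by the position $\langle z\rangle=\sum_k z_kB^{m-k}$, and associate a stretch with each instruction:
$$\mathrm{add}_j(c):\ x\mapsto x+cB^{m-j},\qquad\quad \mathrm{pass}_j(h):\ x\mapsto x+B^{m-j-1}\,h\bigl(\lfloor x/B^{m-j}\rfloor\bigr).$$

**Proposition 7.** *Apply the stretches of the instructions of $P_{\Phi_n}$ in order, starting from $0$. Every position reached is below $N$. Moreover, one can compute in polynomial time a number $x^*$ with $1\le x^*<N$, such that the final position is $x^*$ if the formula is true and $x^*-1$ if it is false.*

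*Proof.* Run $P_{\Phi_n}$ from the zero configuration. An instruction increases $z_0$ by at most $p$, and $z_{k+1}$ by at most $\max(p,z_k+1)$. By induction on $k$, we have $z_k<K^{k+1}\le B$ throughout the run.

Each stretch sends $\langle z\rangle$ to the encoding of the next configuration. This is clear for $\mathrm{add}_j(c)$. For $\mathrm{pass}_j(h)$, the bound on the digits gives $\lfloor\langle z\rangle/B^{m-j}\rfloor=\sum_{k\le j}z_kB^{j-k}$. Since $p$ divides $B$, the stretch adds
$$\sum_{k<j}z_kB^{m-k-1}+h(z_j)\,B^{m-j-1},$$
as required. In particular, all positions are below $N$.

Let $\gamma=A_{\Phi_n}(0)$ and $x^*=1+\langle q\gamma\rangle$. By Lemma 6, the final position is $x^*-1+\Phi_n(0)$. The numbers $\langle q\gamma\rangle<N$ and $N$ are both multiples of $q$, so $x^*<N$.

It remains to compute $\gamma$. In homogeneous coordinates, each $A_\Psi$ is a product of at most $(8q)^m$ lower unitriangular matrices of order $m+2$, with entries between $0$ and $p$. Expand such a product as a sum of products of strictly triangular parts. Every summand with more than $m+1$ such factors vanishes, so the entries have polynomially many bits. Following Definition 5, we can thus compute all the maps $A_\Psi$, level by level, in polynomial time. ∎

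### 3.3 From Stretches to Terms

Fix a generator $g:d\to e$ with $\delta=e-d>0$, where $d=0$ is allowed. Put $w=d+e+1$ and $s=\delta(d+w)$. We group the wires into *cells* of $s$ wires, numbered from $0$. The last $w$ wires of a cell form its *bundle*. The number of wires above the bundle of cell $x$ is $o(x)=(x+1)s-w$.

**Definition 8 (carrying).** A term $u$ *carries $x$ to $x'$* if $u\equiv u'\otimes\mathrm{id}_w\otimes u''$ for some terms $u':o(x)\to o(x')$ and $u''$.

By the interchange law, if $u$ carries $x$ to $x'$ and $v$ carries $x'$ to $x''$, then $u\triangleright v$ carries $x$ to $x''$.

**Lemma 9.** *For each instruction, with stretch $f$, one can compute in polynomial time a shared term over $\{g\}$ that carries every $x<N$ to $f(x)$.*

*Proof.* Let $G_0=\mathrm{id}_d$, and for $c\geq1$ let $G_c:d\to d+c\delta$ be a $\triangleright$-composite of $c$ copies of $g$. The term
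$$I_c=G_{cs/\delta}\otimes\mathrm{id}_{s-d}\ :\ s\to(c+1)s$$
turns one cell into $c+1$ cells. It does not touch its last $w$ wires, because $s-d\ge w$. Its shared size is polynomial in $\log(c+2)$.

Write $f(x)=x+H(x)$, and put $\Delta(x)=H(x)-H(x-1)$ with $H(-1)=0$. For any $N'\ge N$, consider
$$I_{\Delta(0)}\otimes I_{\Delta(1)}\otimes\dots\otimes I_{\Delta(N'-1)}.\tag{2}$$
The first $x+1$ factors have $(x+1)s$ inputs and $(f(x)+1)s$ outputs, and leave their last $w$ wires untouched. So (2) carries each $x<N$ to $f(x)$. We now give a short shared term equivalent to (2).

For $\mathrm{add}_j(c)$, take $I_{cB^{m-j}}\otimes\mathrm{id}_{(N-1)s}$.

For $\mathrm{pass}_j(h)$, put $L=B^{m-j}$ and $J_c=I_{cL/B}\otimes\mathrm{id}_{(L-1)s}$. Grouping the factors of (2) into blocks of $L$ gives
$$J_{h(0)}\otimes J_{h(1)-h(0)}\otimes J_{h(2)-h(1)}\otimes\cdots.$$
The sequence $(h(y)-h(y-1))_{y\ge1}$ is periodic. We write a period as a word of integers, with exponents denoting repetition, and put $\beta_\epsilon=0^{q-1}(q+\epsilon)$. The period is:

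- $0^{\theta-1}\;1\;0^{q-\theta-1}\;(q-1)$ for $h_\theta$;
- $\beta_0^{\,2^{i-1}-1}\,\beta_1\,\beta_0^{\,2^{i-1}-1}\,\beta_{-1}$ for the literal $\mathsf x_i$;
- the same word with $\beta_1$ and $\beta_{-1}$ exchanged for the literal $\neg\mathsf x_i$.

We take $J_{h(0)}$ followed by $N$ periods. Doubling gives a shared term of polynomial size for this product. ∎

We can now prove the main theorem. The two terms of the reduction are the two sides of an interchange, with the computation inserted in the middle.

**Theorem 10.** *If the finite set $\Sigma$ contains a generator of non-zero defect, then $\mathrm{Eq}(\Sigma)$ is PSPACE-complete. Hardness holds for terms that use only this generator.*

*Proof.* Membership is Proposition 4. Exchanging domains with codomains and reversing $;$ preserves the coherence equations, so we may assume that the generator is $g:d\to e$ with $d<e$.

In Definition 5, replace each instruction by its term from Lemma 9, and concatenation by $\triangleright$. Sharing the term of each program $P_\Psi$, we obtain a shared term $F$ of polynomial size for $P_{\Phi_n}$. It has at least $Ns$ outputs. By Proposition 7, it carries $0$ to $x^*$ if the formula is true, and to $x^*-1$ otherwise. Let $F\equiv F'\otimes\mathrm{id}_w\otimes F''$ be the corresponding decomposition. The reduction does not need to compute it.

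Define $M_1,M_2:2d+1\to w$ and $M_1',M_2':w\to2e+1$ by
$$M_1=g\otimes\mathrm{id}_{d+1},\quad M_1'=\mathrm{id}_{e+1}\otimes g,\qquad M_2=\mathrm{id}_{d+1}\otimes g,\quad M_2'=g\otimes\mathrm{id}_{e+1}.$$
Both $M_1\mathbin{;}M_1'$ and $M_2\mathbin{;}M_2'$ are equivalent to $g\otimes\mathrm{id}_1\otimes g$. The reduction outputs the two terms
$$t_i=\bigl(\mathrm{id}_{o(0)}\otimes M_i\otimes\mathrm{id}_k\bigr)\mathbin{;}F\mathbin{;}\bigl(\mathrm{id}_{o(x^*)}\otimes M_i'\otimes\mathrm{id}_\ell\bigr),\qquad i=1,2,$$
where $k=\mathrm{dom}(F)-s$ and $\ell=\mathrm{cod}(F)-(x^*+1)s$. They have the same type.

If the formula is true, the bundle leaving $M_i$ enters $M_i'$. Then $t_i\equiv F'\otimes(M_i\mathbin{;}M_i')\otimes F''$, and so $t_1\equiv t_2$.

If the formula is false, this bundle arrives in cell $x^*-1$, above $M_i'$. The middle input of $M_i$, which is input $o(0)+d+1$ of $t_i$, then meets no gate. It reaches output $o(x^*-1)+e+1$ in $t_1$, and output $o(x^*-1)+d+1$ in $t_2$. Since $d\ne e$, we have $\mathrm{thru}(t_1)\ne\mathrm{thru}(t_2)$, and so $t_1\not\equiv t_2$. ∎

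**Corollary 11.** *Let $\mu:2\to1$. It is PSPACE-complete to decide whether two shared terms over $\{\mu\}$ with one output denote the same ordered binary tree.*

*Proof.* The classes of terms $n\to k$ over $\{\mu\}$ are the ordered forests of $k$ binary trees with $n$ leaves in total. Compose both terms from Theorem 10 with the same tree $k\to1$, namely a $\triangleright$-composite of $k-1$ copies of $\mu$. The resulting trees are equal exactly when the forests are. ∎

## 4 Sharing in a Defect-free PRO

We now assume that every generator has defect zero. An exchange in Theorem 3 then swaps two letters without changing them. Call two distinct letters $(g_1,k_1)$ and $(g_2,k_2)$ *independent* if
$$k_1\ge k_2+\mathrm{dom}(g_2)\quad\text{or}\quad k_2\ge k_1+\mathrm{dom}(g_1).$$
All other pairs, including pairs of equal letters, are *dependent*. The projection lemma for partially commutative words [6] gives the following criterion.

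**Lemma 12.** *Two terms of the same type are equivalent if and only if, for every dependent pair $\alpha,\beta$, their layer words become equal when all letters other than $\alpha$ and $\beta$ are deleted.*

### 4.1 Generators that Do Not Commute

**Definition 13 (equality up to blanks).** Let $C$ be a Boolean circuit computing a map $\{0,1\}^n\to\{\mathtt a,\mathtt b,\varepsilon\}$. Let $\mathrm{word}(C)$ be the concatenation of the values $C(z)$ in lexicographic order of $z$. The problem $\mathrm{Blank}$ asks whether two such circuits satisfy $\mathrm{word}(C_1)=\mathrm{word}(C_2)$.

Suppose that $\Sigma$ contains two generators $1\to1$, or a generator $g:d\to d$ with $d\ge2$. In the first case, let $L_{\mathtt a},L_{\mathtt b}$ be the two generators and let $D=1$. In the second case, let $L_{\mathtt a}=g\otimes\mathrm{id}_1$, $L_{\mathtt b}=\mathrm{id}_1\otimes g$ and $D=d+1$.

Group the wires into *rows* of $D$ wires, numbered from $0$, and write $u^{\downarrow k}=\mathrm{id}_{kD}\otimes u$. A *row term* is a term built from $L_{\mathtt a}$ and $L_{\mathtt b}$ using $\triangleright$ and the shifts $\downarrow k$. Each row $i$ of a row term $u$ spells a word $\rho_i(u)\in\{\mathtt a,\mathtt b\}^*$. Taking absent rows to be empty, we have
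$$\rho_i(u\triangleright v)=\rho_i(u)\rho_i(v),\qquad \rho_i(u^{\downarrow k})=\rho_{i-k}(u).$$
Two letters of row terms are dependent exactly when they lie in the same row. By Lemma 12, row terms of the same type are equivalent if and only if they spell the same word in every row.

**Lemma 14.** *Given a circuit $C$ as in Definition 13 and an integer $R\ge1$ in binary, one can compute in polynomial time a shared row term $U$ and a multiple $V$ of $R$ such that $\rho_V(U)=\mathrm{word}(C)$, and $\rho_i(U)$ is empty whenever $R$ does not divide $i$.*

*Proof.* We may assume that $C$ consists of NAND gates and has two distinct output gates. The first is $1$ when the value is non-empty, and the second is then $0$ for $\mathtt a$ and $1$ for $\mathtt b$.

Introduce a $0/1$ variable for each input and each gate. For a gate $c$ with arguments $c',c''$, introduce a further $0/1$ variable $\eta$ and the equation
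$$c'+c''+2c+\eta=3.$$
Given $c'$ and $c''$, this equation has exactly one solution, and in it $c=\mathrm{NAND}(c',c'')$. Add an equation setting the first output gate to $1$.

List the variables as $\xi_1,\dots,\xi_M$, with the inputs first and the second output gate last. Each left-hand side is at most $5$, so the equations can be combined as digits in base $6$. After multiplication by $R$, this gives one equivalent equation $\sum_i\xi_iv_i=V$, where $V$ and all the $v_i$ are non-negative multiples of $R$. Its solutions correspond bijectively, and in lexicographic order, to the inputs $z$ with $C(z)\ne\varepsilon$.

Define
$$U_M=L_{\mathtt a}\triangleright L_{\mathtt b}^{\downarrow v_M},\qquad U_i=U_{i+1}\triangleright U_{i+1}^{\downarrow v_i}\quad(1\le i<M),$$
and let $U=U_1$. The unfolding of $U$ has one layer for each $\xi\in\{0,1\}^M$, in lexicographic order. This layer lies in row $\sum_i\xi_iv_i$, and spells $\mathtt a$ if $\xi_M=0$ and $\mathtt b$ otherwise. Both claims follow. ∎

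**Theorem 15.** *Let $\Sigma$ be finite with all defects zero, and suppose that it contains two generators $1\to1$ or a generator $d\to d$ with $d\ge2$. Then $\mathrm{Eq}(\Sigma)$ and $\mathrm{Blank}$ reduce to each other. Both are $\mathsf{C_=P}$-hard and lie in $\mathsf{coNP}^{\mathsf{PP}}$.*

*Proof.* *From $\mathrm{Eq}(\Sigma)$ to $\mathrm{Blank}$.* For a term $t:n\to n$, list the dependent pairs $(\alpha,\beta)$ of letters with positions at most $n$, in a fixed order. For each pair, write a copy of $\omega(t)$ with the following replacements, and follow it by $\mathtt{bb}$:

- $\alpha$ becomes $\mathtt{aa}$;
- $\beta$ becomes $\mathtt{ab}$, if $\beta\ne\alpha$;
- every other letter becomes two blanks.

Index the symbols by binary codes of $\alpha$, $\beta$ and a position in the copy, and let unused codes be blank. Each symbol is computable from its index in polynomial time, so the word is described by a polynomial-size circuit. By Lemma 12, two terms are equivalent exactly when these words are equal up to blanks.

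*From $\mathrm{Blank}$ to $\mathrm{Eq}(\Sigma)$.* Apply Lemma 14 to $C_1$ with $R=1$, obtaining a term and a row number $V_1$. Apply it to $C_2$ with an $R$ larger than both $V_1$ and the number of rows of the first term, obtaining a term and a row number $V_2$. Shift the first term by $V_2$ and the second by $V_1$. Call the results $U$ and $U'$, and put $\tau=V_1+V_2$.

Row $\tau$ spells $u=\mathrm{word}(C_1)$ in $U$, and $u'=\mathrm{word}(C_2)$ in $U'$. The non-empty rows of $U$ are at distance less than $R$ from $\tau$, while those of $U'$ are congruent to $\tau$ modulo $R$. So no row other than $\tau$ is non-empty in both. Let
$$t_1=U\triangleright L_{\mathtt a}^{\downarrow\tau}\triangleright U'\triangleright U\triangleright L_{\mathtt b}^{\downarrow\tau}\triangleright U',$$
and obtain $t_2$ by exchanging $U$ and $U'$. These terms have the same type and agree outside row $\tau$. They agree in row $\tau$ exactly when
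$$u\,\mathtt a\,u'=u'\,\mathtt a\,u\quad\text{and}\quad u\,\mathtt b\,u'=u'\,\mathtt b\,u.$$
If $|u|<|u'|$, these equations force letter $|u|+1$ of $u'$ to be both $\mathtt a$ and $\mathtt b$. The case $|u'|<|u|$ is symmetric. So the equations hold exactly when $u=u'$.

*Bounds.* When the letter $\mathtt b$ is not used, $\mathrm{Blank}$ compares the numbers of satisfying assignments of two circuits. It is therefore $\mathsf{C_=P}$-hard.

The two words differ if and only if their lengths differ, or there are inputs $z_1,z_2$ such that $C_1(z_1)$ and $C_2(z_2)$ are distinct letters with equally many non-blank predecessors. A machine can guess $z_1,z_2$ and obtain all these counts from a $\#\mathsf P$ oracle. So $\mathrm{Blank}\in\mathsf{coNP}^{\mathsf{PP}}$. ∎

### 4.2 Generators that Commute

A *powerful skew circuit* [11] is an arithmetic circuit over $\mathbb Z[X]$ whose inputs are integers and powers $X^k$, written in binary, and in which every product has an input as one of its factors. Testing whether such a circuit computes zero is in $\mathsf{coRP}$ [11].

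**Theorem 16.** *Let $\Sigma$ be finite and non-empty, with at most one generator $1\to1$ and all other generators $0\to0$. Then $\mathrm{Eq}(\Sigma)$ and identity testing for powerful skew circuits reduce to each other.*

*Proof.* Here any two distinct letters are independent. Let $P_{g,t}$ be the polynomial whose coefficient of $X^k$ is the number of occurrences of $(g,k)$ in $\omega(t)$. By Lemma 12, terms of the same type are equivalent exactly when these polynomials agree for all $g$. We have
$$P_{g,\,u;v}=P_{g,u}+P_{g,v},\qquad P_{g,\,u\otimes v}=P_{g,u}+X^{\mathrm{cod}(u)}P_{g,v}.$$
For $t_1,t_2:n\to n$ and $\Sigma=\{g_1,g_2,\dots\}$, these identities give a powerful skew circuit for $\sum_jX^{j(n+1)}(P_{g_j,t_1}-P_{g_j,t_2})$. Each $P_{g,t_i}$ has degree at most $n$, so this sum vanishes exactly when $t_1\equiv t_2$.

Conversely, fix $g\in\Sigma$. We represent each gate of a given circuit as a difference $P_{g,u}-P_{g,v}$ of terms over $\{g\}$. The terms $\mathrm{id}_0$ and $g$ give $0$ and $1$. Sums are realized by $\triangleright$, multiplication by $X^k$ by $\mathrm{id}_k\otimes(\cdot)$, and multiplication by an integer by doubling and, if it is negative, exchanging $u$ and $v$. Finally, we pad the two terms of the output gate to the same width. ∎

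### 4.3 The PRO of Permutations

The second class studied in [5] has the swaps $\sigma_{n,m}$ as generators, with the additional coherence equations of PROPs. Two terms are equivalent exactly when they denote the same permutation [5]. Swaps have defect zero, but they are invertible, so the results for groups apply.

**Proposition 17.** *In the PRO of permutations, with indices in binary, equivalence of shared terms is PSPACE-complete.*

*Proof.* The image of a wire can be computed by recursion on the definitions, with a stack of polynomial size. Comparing the images of all wires takes polynomial space.

By [1, Corollary B], it is PSPACE-hard to decide whether a word given by a straight-line program is trivial in $S_5\wr\mathbb Z$. Take as generators the adjacent transpositions $s_1,\dots,s_4$ of one copy of $S_5$, and the shifts $\zeta^{\pm1}$. Let $L\ge1$ be the length of the word and put $N=2L+1$. In the straight-line program, substitute
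$$s_i\mapsto\mathrm{id}_{i-1}\otimes\sigma_{1,1}\otimes\mathrm{id}_{5N-i-1},\qquad\zeta\mapsto\sigma_{5,5N-5},\qquad\zeta^{-1}\mapsto\sigma_{5N-5,5}.$$
The resulting shared term evaluates the word in $S_5\wr(\mathbb Z/N)$, acting faithfully on $5N$ wires. The word visits only positions between $-L$ and $L$, which are distinct modulo $N$. So it is trivial in $S_5\wr\mathbb Z$ exactly when the term is equivalent to $\mathrm{id}_{5N}$. ∎

## 5 Conclusion

We classified diagrammatic equivalence of shared terms in the free PRO on every finite non-empty set of generators. A single generator of non-zero defect makes the problem PSPACE-complete. Without such a generator, it stays within $\mathsf{coNP}^{\mathsf{PP}}$.

These results limit any certification procedure for shared terms, whether or not it uses rewriting. Suppose that every equivalence had a certificate of size polynomial in the shared terms, checkable in polynomial time. In the settings of Theorem 10 and Proposition 17, this would give $\mathsf{NP}=\mathsf{PSPACE}$. In the setting of Theorem 15, which includes swap-free circuits over the gates $H$, $S$ and CNOT up to deformation, it would give $\mathsf{NP}=\mathsf{coNP}$. Our hard instances have exponentially many wires, so these conclusions do not apply to terms of polynomial width.

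We do not know whether $\mathrm{Blank}$ is complete for a standard counting class. By Theorem 15, an answer would apply to every set of generators in the middle line of the classification.
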